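# Dual Averaging in Zero-Sum Games: Polynomial Last-Iterate Rates in the Dynamic Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed learning rate, optimistic follow-the-regularized-leader has no game-independent last-iterate convergence rate in zero-sum matrix games. Cai et al. (2024), who proved this, conjectured that dynamic learning rates do not help. We disprove the conjecture, using the observation of Fang et al. (2020) that a decreasing learning rate in dual averaging acts as a *stabilization* step. With the log barrier and a power-law schedule, the duality gap of the $t$-th iterate is $O(n\,t^{-1/(40\sqrt n)})$ in every $n\times n$ game, with or without optimism. We show that the exponent is optimal up to a constant factor over a broad class of regularizers and schedules. For optimistic multiplicative weights, we obtain the rate $O((\log n)^{2/3}T^{-1/3})$ when the horizon $T$ is known and an inverse-logarithmic rate when it is not. Finally, we show that the conjectured failure does occur if the stabilization step is removed.

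## 1. Introduction

A common way to solve a zero-sum game is to let two online learning algorithms play it repeatedly. Regret bounds imply that their average strategies approach equilibrium. It is harder to control the strategies actually played, known as the *last iterates*. A last-iterate rate is called *uniform* if it depends only on the number of rounds and the number of actions.

Follow-the-regularized-leader (FTRL), which for linear losses is dual averaging (DA), gives equal weight to all past losses. Cai et al. (2024) showed that this long memory has a cost. With a fixed learning rate, optimistic FTRL has no uniform rate for any of four standard regularizers: the negative entropy, the squared Euclidean norm, the Tsallis entropies and the log barrier. Their Section 5 adds: "We conjecture that the slow last-iterate convergence of OFTRL persists even with *dynamic* step sizes." Their reasoning is that decreasing the step size only makes the players move more slowly.

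Fang et al. (2020), who studied regret and not games, showed that in DA it does something more. Every decrease of the learning rate pulls the dual iterate toward its starting point. They call this pull *stabilization*. It is weak, of order $1/t$ in round $t$, but we show that it is enough for uniform convergence. Our results are as follows.

- For the log barrier, the learning rate $\eta_t\propto t^{\rho-1}$ with $\rho=1/(40\sqrt n)$ gives a duality gap of $O(n\,t^{-\rho})$ in every round of every game (Theorem 2). This disproves the conjecture, even if "slow" is read as "slower than every polynomial."
- The conjecture also fails for the other three regularizers. They admit a uniform rate $O(1/\log t)$, and $O(T^{-1/3})$ when the horizon is known (Corollaries 6 and 7).
- The best possible anytime exponent is $\Theta(1/\sqrt n)$. This holds over all separable regularizers in the class of Section 7, which contains the four standard ones, and all bounded schedules with $t\eta_t$ non-decreasing (Corollary 9).
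- Without stabilization, that is, for ordinary online mirror descent (OMD), no bounded schedule gives a uniform rate (Corollary 10). For the log barrier we prove this when $n$ exceeds an absolute constant.

## 2. Related work

Multiplicative weights with a fixed learning rate moves away from interior equilibria (Bailey and Piliouras, 2018). Its optimistic version, OMWU, converges in games with a unique equilibrium, at a rate that depends on the game (Wei et al., 2021). After the lower bound of Cai et al. (2024), uniform guarantees for OMWU were obtained for the *best* iterate in $2\times2$ games (Cai et al., 2025), and Lazarsfeld et al. (2026) studied the geometry behind its slow convergence. These works use fixed learning rates. Hsieh et al. (2021) combined optimism with dual stabilization and proved asymptotic convergence under adaptive learning rates. We know of no earlier uniform anytime last-iterate rate for FTRL, with or without optimism.

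Other algorithms have faster uniform rates than ours. Examples are optimistic gradient descent (Cai et al., 2022) and methods that explicitly regularize the game (Cen et al., 2021). Our question is what FTRL can do when only its learning rate may be changed.

The closest work to Theorem 2 is that of Fiegel et al. (2026). They run log-barrier mirror descent on an explicitly regularized game and obtain an anytime rate $\widetilde O(t^{-1/4})$ under bandit feedback. The last step of our proof uses the same interior-point certificate for the duality gap as theirs. Their algorithm discounts the past by a large multiple of $(\log t)/t$ per round. In FTRL there is no such free parameter, and Section 7 shows that this changes the achievable exponent.

We borrow several other ideas. Tracking consecutive differences is standard for anchored iterations (Halpern, 1967; Sabach and Shtern, 2017), and the factor $\sqrt n$ is the one from short-step path following (Renegar, 1988). Section 6 combines the iterate bounds for DA of Nesterov (2009) and Xiao (2010) with the cancellation argument of Syrgkanis et al. (2015). The schedules in that section are forms of smooth fictitious play; see Benaïm and Faure (2013). Our hard games adapt the $2\times 2$ example of Cai et al. (2024), and their duplicated actions resemble the redundant constraints of Deza et al. (2008).

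## 3. Formal definitions

Fix $n\ge2$ and $A\in[0,1]^{n\times n}$. The row player picks $x$ in the simplex $\Delta_n$ to minimize $x^\top Ay$, and the column player picks $y\in\Delta_n$ to maximize it. Write $z=(x,y)\in\mathcal Z:=\Delta_n\times\Delta_n$, and call $x$ and $y$ the *blocks* of $z$. Define the linear map $Fz:=(Ay,-A^\top x)$ and the duality gap

$$\operatorname{Gap}(z):=\max_j(A^\top x)_j-\min_i(Ay)_i=\max_{z'\in\mathcal Z}\langle Fz,z-z'\rangle\in[0,1].$$

We use the norm $\|(x,y)\|:=(\|x\|_1^2+\|y\|_1^2)^{1/2}$ and its dual $\|\cdot\|_*$. For all $v\in\mathbb R^{2n}$ and $z,z'\in\mathcal Z$,

$$\langle Fv,v\rangle=0,\qquad \|Fv\|_*\le\|v\|,\qquad |\operatorname{Gap}(z)-\operatorname{Gap}(z')|\le\|z-z'\|/\sqrt2. \tag{1}$$

A *regularizer* is a function $\Phi(z)=\sum_{i=1}^{2n}\varphi(z_i)+\text{const}$. Here $\varphi$ is strictly convex and continuously differentiable on $(0,1]$, and $\varphi(0)$ is its limit at $0$, possibly $+\infty$. The constant is chosen so that $\min_{\mathcal Z}\Phi=0$. The four standard choices of $\varphi(s)$ are

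$$s\ln s,\qquad \frac n2s^2,\qquad -\frac{s^q}{q(1-q)}\ \ (0<q<1),\qquad -\ln s.$$

Their scaling is immaterial, since it can be absorbed into the learning rate.

Let $g_t:=Fz_t$ and $g_0:=0$. Given learning rates $\eta_t>0$ and $\omega\in\{0,1\}$, the players use

$$z_t=\arg\min_{z\in\mathcal Z}\Big\{\Big\langle\sum_{s<t}g_s+\omega g_{t-1},\,z\Big\rangle+\frac{\Phi(z)}{\eta_t}\Big\}. \tag{DA}$$

The minimization splits over the blocks, so each player needs only its own losses. The case $\omega=0$ is FTRL. The case $\omega=1$ is the optimistic FTRL of Cai et al. (2024) with $\eta$ replaced by $\eta_t$; with the entropy it is OMWU.

Schedules may depend on $n$ but not on $A$. The worst-case gap in round $t$ is

$$\varepsilon_t:=\sup_{A\in[0,1]^{n\times n}}\operatorname{Gap}(z_t).$$

A uniform rate exists exactly when $\varepsilon_t\to0$.

## 4. The relationship between learning rates and stabilization

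### 4.1 Constant learning rate

The following result is the background to the conjecture. Our proofs do not use it.

**Theorem 1** (Cai et al., 2024, Theorem 2). *Let $n=2$ and $\omega=1$, and let $\Phi$ be one of the four standard regularizers. For every sufficiently small constant learning rate, $\varepsilon_t$ does not tend to $0$.*

### 4.2 Dynamic learning rate

Throughout the paper, let

$$\beta_t:=1/\eta_t,\qquad \lambda_t:=\beta_t-\beta_{t-1},\qquad h_t:=g_t+\omega(g_t-g_{t-1}).$$

The dual iterate of (DA) is $\hat z_t:=-\eta_t(\sum_{s<t}g_s+\omega g_{t-1})$. It starts at $\hat z_1=0$ and satisfies

$$\hat z_{t+1}=\gamma_t(\hat z_t-\eta_th_t)+(1-\gamma_t)\hat z_1,\qquad \gamma_t:=\eta_{t+1}/\eta_t. \tag{2}$$

This is the dual-stabilized update of Fang et al. (2020), applied to the vectors $h_t$.

The stabilization step has the effect of adding a penalty $\lambda_{t+1}\Phi$ to the loss of round $t$. Intuitively, the iterates are therefore drawn toward the equilibrium of a regularized game, and this equilibrium moves as $\lambda_t\to0$. We will choose $\lambda_t$ to decrease slowly enough for the iterates to follow it.

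## 5. Stabilization with the log barrier

**Theorem 2** (Anytime polynomial rate). *Let $\varphi(s)=-\ln s$ and $\omega\in\{0,1\}$. Set $\rho:=1/(40\sqrt n)$ and $\eta_t:=t^{\rho-1}/1000$. Then*

$$\varepsilon_t\le3000\,n\,t^{-\rho}\qquad\forall t\ge1.$$

### 5.1 Proof of Theorem 2

The first step is to rewrite the stabilized update. All iterates have positive coordinates. Let $\theta_t:=1/z_t$, with products and quotients of vectors taken coordinatewise, and let

$$s_t:=\beta_{t+1}\theta_{t+1}-\beta_t\theta_t.$$

The optimality condition of (DA) says that $\theta_t+\hat z_t$ is constant on each block. By (2), the same is true of $s_t-h_t$. Hence

$$\langle s_t,z-z'\rangle=\langle h_t,z-z'\rangle\qquad\forall z,z'\in\mathcal Z. \tag{3}$$

We measure movement with the inner product

$$\langle v,v'\rangle_t:=\sum_i \frac{v_iv_i'}{z_{t,i}\,z_{t+1,i}}$$

and its norm $|\cdot|_t$. On each block $\sum_iz_{t,i}z_{t+1,i}\le1$, so Cauchy–Schwarz gives $\|v\|\le|v|_t$. Define

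$$v_t:=z_{t+1}-z_t,\qquad w_t:=v_t-v_{t-1},\qquad a_t:=|v_t|_t,\qquad E_t:=a_t^2+\tfrac14\|w_t\|^2.$$

Note that $\theta_{t+1}-\theta_t=-v_t/(z_tz_{t+1})$. Each ratio $r=z_{t+1,i}/z_{t,i}$ satisfies $|\sqrt r-1/\sqrt r|\le a_t$, and therefore

$$(1+a_t)^{-2}\le z_{t+1,i}/z_{t,i}\le(1+a_t)^2. \tag{4}$$

It follows that

$$|v_t|_{t-1}\le a_t(1+a_t)(1+a_{t-1}),\qquad |\langle\theta_t,v_t\rangle|\le\sqrt{2n}\,a_t(1+a_t). \tag{5}$$

The main step shows that stabilization keeps the speed of the iterates of order $1/t$.

**Claim 3.** *$E_t\le(10t)^{-2}$ for all $t\ge2$.*

*Proof.* Note that $\rho<0.018$. For $t\le21$, any two entries in a block of $\theta_t$ differ by at most $t\eta_t\le0.0011$. The number $n$ lies between the smallest and largest entry of each block, so $|\theta_{t,i}-n|\le0.0011$. For $t\le20$ this gives

$$a_t^2=\sum_i(\theta_{t+1,i}-\theta_{t,i})^2z_{t,i}z_{t+1,i}\le2(0.0022)^2<10^{-5}.$$

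Since $\|w_t\|\le a_t+a_{t-1}$, we obtain $E_t\le2\cdot10^{-5}\le(10t)^{-2}$ for $2\le t\le20$.

Now let $t\ge21$ and $\zeta:=1/(t-1)\le1/20$, and assume $E_{t-1}\le\zeta^2/100$. In particular, $a_{t-1}\le0.1\zeta$ and $\|w_{t-1}\|\le0.2\zeta$. By definition,

$$s_t=\beta_{t+1}(\theta_{t+1}-\theta_t)+\lambda_{t+1}\theta_t,\qquad s_{t-1}=\beta_{t-1}(\theta_t-\theta_{t-1})+\lambda_t\theta_t.$$

Subtract these, take the inner product with $v_t$ and apply (3). The result is

$$\beta_{t+1}a_t^2=\beta_{t-1}\langle v_{t-1},v_t\rangle_{t-1}+(\lambda_{t+1}-\lambda_t)\langle\theta_t,v_t\rangle-\langle h_t-h_{t-1},v_t\rangle. \tag{6}$$

Stabilization appears here as the difference between $\beta_{t+1}$ on the left and $\beta_{t-1}$ on the right. For $\beta_t=1000\,t^{1-\rho}$ we have

$$\frac{\beta_{t+1}}{\beta_{t-1}}\ge1+(1-\rho)\ln(1+2\zeta)\ge1+1.78\zeta,\qquad \frac{|\lambda_{t+1}-\lambda_t|}{\beta_{t-1}}\le\rho\zeta^2,\qquad \frac1{\beta_{t-1}^{2}}\le10^{-6}\zeta.$$

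The middle bound follows from the mean value theorem for second differences. Dividing (6) by $\beta_{t-1}$, and using (5) and $\rho\sqrt{2n}\le0.036$, we get

$$(1+1.78\zeta)a_t^2\le\langle v_{t-1},v_t\rangle_{t-1}+0.036\,\zeta^2a_t(1+a_t)+\frac{|\langle h_t-h_{t-1},v_t\rangle|}{\beta_{t-1}}. \tag{7}$$

Moreover,

$$h_t-h_{t-1}=F(v_{t-1}+\omega w_{t-1})=F(v_t-w_t+\omega w_{t-1}). \tag{8}$$

We use (7) twice. The first use gives a rough bound on $a_t$. By Cauchy–Schwarz, (5) and the first form in (8), the three terms on the right of (7) are at most

$$0.1005\,\zeta a_t(1+a_t),\qquad 0.0018\,\zeta a_t(1+a_t),\qquad 0.0003\,\zeta a_t.$$

Thus $a_t\le0.103\,\zeta(1+a_t)$, which implies $a_t\le0.11\zeta$.

For the second use, multiply (7) by $2$ and bound the three terms again. By polarization and (5), the first is

$$2\langle v_{t-1},v_t\rangle_{t-1}=a_{t-1}^2+|v_t|_{t-1}^2-|w_t|_{t-1}^2\le a_{t-1}^2+(1+0.43\zeta)a_t^2-\|w_t\|^2,$$

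because $(1+a_t)^2(1+a_{t-1})^2\le e^{0.42\zeta}\le1+0.43\zeta$. The second is at most $0.008\,\zeta^3$. By the second form in (8) and $\langle Fv_t,v_t\rangle=0$, the third is at most

$$\frac{2a_t(\|w_t\|+\|w_{t-1}\|)}{\beta_{t-1}}\le\frac12\|w_t\|^2+\frac14\|w_{t-1}\|^2+\frac{6a_t^2}{\beta_{t-1}^2}.$$

Collecting terms yields

$$(1+3.1\zeta)a_t^2+\tfrac12\|w_t\|^2\le E_{t-1}+0.008\,\zeta^3\le(1+0.8\zeta)\frac{\zeta^2}{100}.$$

The left side is at least $(1+3.1\zeta)E_t$. For $\zeta\le1/20$ we have $(1+0.8\zeta)(1+\zeta)^2\le1+3.1\zeta$. Therefore $E_t\le\zeta^2/(100(1+\zeta)^2)=(10t)^{-2}$. ∎

The last step turns the bound on the speed into a bound on the gap. The theorem is trivial for $t\le2$, so let $t\ge3$. For each coordinate $i$,

$$z_{t,i}s_{t,i}=\lambda_{t+1}+\beta_{t+1}\Big(\frac{z_{t,i}}{z_{t+1,i}}-1\Big).$$

By (4) and Claim 3, the second term has absolute value at most $0.21\beta_{t+1}/t$. By concavity of $t\mapsto\beta_t$,

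$$\frac{0.6\,\beta_{t+1}}{t}\le\frac{(1-\rho)\beta_{t+1}}{t+1}\le\lambda_{t+1}\le1000\,t^{-\rho}.$$

Hence $0\le z_{t,i}s_{t,i}\le1.35\lambda_{t+1}$, and in particular $s_t\ge0$. For every $z\in\mathcal Z$, (3) now gives

$$\langle h_t,z_t-z\rangle=\langle s_t,z_t-z\rangle\le\langle s_t,z_t\rangle\le2700\,n\,t^{-\rho}.$$

Finally, $g_t-h_t=-\omega Fv_{t-1}$, so $\langle g_t-h_t,z_t-z\rangle\le2\sqrt2\,a_{t-1}\le1/t$. Adding the last two bounds and maximizing over $z$ proves the theorem. ∎

### 5.2 Remarks

The restriction $\rho=O(1/\sqrt n)$ comes only from the second inequality in (5). It may look like a loss from Cauchy–Schwarz, but Corollary 9 shows that it is necessary.

Optimism is not needed for this result. The learning rate is so small that the error of a non-optimistic step, which is of order $\eta_t^2a_t^2$, is absorbed by stabilization.

## 6. Stabilization with bounded regularizers

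In this section $\Phi$ is $1$-strongly convex on $\mathcal Z$ with respect to $\|\cdot\|$. We also assume that there are constants $\nu\ge R\ge1$ such that

$$0\le\Phi\le R\quad\text{and}\quad e^{-\Phi/\nu}\text{ is concave on }\mathcal Z. \tag{9}$$

The entropy, Euclidean and Tsallis regularizers satisfy these assumptions (Appendix A). For the entropy we may take $R=2\ln n$ and $\nu=2(1+\ln n)^2$.

### 6.1 An abstract last-iterate bound

**Theorem 4.** *Let $\beta_0\ge0$ and $\lambda>0$ be arbitrary, and define*

$$V_T:=\sum_{t=1}^T\frac{\|g_t-\omega g_{t-1}\|_*^2}{\beta_t}-\sum_{t=1}^{T-1}\frac{\beta_t}6\|z_{t+1}-z_t\|^2.$$

*Then, for every game and every $T\ge1$,*

$$\operatorname{Gap}(z_T)\le\lambda R+\sqrt{\frac2{\beta_T}\Big(\beta_0R+V_T+\frac{3\nu}{4\lambda}\sum_{t=1}^T(\lambda_t-\lambda)^2\Big)}.$$

*Proof.* We start with a regret bound that keeps the stabilization terms $\lambda_t\Phi(z_t)$. A regret analysis would normally discard them.

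**Claim 5.** *For every $u\in\mathcal Z$,*

$$\frac{\beta_T}4\|z_T-u\|^2+\sum_{t=1}^T\Big(\langle g_t,z_t-u\rangle+\lambda_t\big(\Phi(z_t)-\Phi(u)\big)\Big)\le\beta_0\Phi(u)+V_T.$$

*Proof.* Let $H_t(z):=\sum_{s\le t}\langle g_s,z\rangle+\beta_t\Phi(z)$ and $e_t:=g_t-\omega g_{t-1}$. Let $m_t$ minimize $H_t$ over $\mathcal Z$ for $0\le t<T$, and set $m_T:=u$. The point $z_t$ minimizes the $\beta_t$-strongly convex function $H_t-\langle e_t,\cdot\rangle$. Hence

$$\begin{aligned}H_t(m_t)&\ge H_t(z_t)+\langle e_t,m_t-z_t\rangle+\tfrac{\beta_t}2\|m_t-z_t\|^2\\&\ge H_t(z_t)-\|e_t\|_*^2/\beta_t+\tfrac{\beta_t}4\|m_t-z_t\|^2.\end{aligned}$$

By the choice of $m_{t-1}$,

$$H_t(z_t)\ge H_{t-1}(m_{t-1})+\tfrac{\beta_{t-1}}2\|z_t-m_{t-1}\|^2+\langle g_t,z_t\rangle+\lambda_t\Phi(z_t).$$

Sum both inequalities over $t$. The claim follows from $H_0(m_0)=0$ and

$$\tfrac14\|m_t-z_t\|^2+\tfrac12\|z_{t+1}-m_t\|^2\ge\tfrac16\|z_{t+1}-z_t\|^2.\qquad∎$$

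Now let $u$ be a saddle point of the continuous convex-concave function $x^\top Ay+\lambda\sum_i\varphi(x_i)-\lambda\sum_j\varphi(y_j)$. This means that

$$J(z):=\langle Fu,z-u\rangle+\lambda\big(\Phi(z)-\Phi(u)\big)\ge0\qquad\forall z\in\mathcal Z.$$

In particular, $\operatorname{Gap}(u)\le\lambda R$.

Put $d_t:=\Phi(z_t)-\Phi(u)$. By (1), $\langle g_t,z_t-u\rangle=\langle Fu,z_t-u\rangle=J(z_t)-\lambda d_t$. By Fact 13 in the appendix, $J(z_t)\ge\lambda d_t^2/(3\nu)$. The $t$-th summand in Claim 5 is therefore at least

$$\frac{\lambda d_t^2}{3\nu}+(\lambda_t-\lambda)d_t\ge-\frac{3\nu}{4\lambda}(\lambda_t-\lambda)^2.$$

This bounds $\|z_T-u\|$, and the last inequality in (1) completes the proof. ∎

### 6.2 Applications

When the horizon is known, we can keep $\lambda_t$ constant.

**Corollary 6** (Known horizon). *Let $\omega=1$, $\lambda=(RT)^{-1/3}$ and $\eta_t=1/(3+\lambda t)$. Then $\varepsilon_T\le4R^{2/3}T^{-1/3}$.*

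*Proof.* Take $\beta_0=3$, so that $\lambda_t=\lambda$ for all $t$. We have $\|g_{t+1}-g_t\|_*\le\|z_{t+1}-z_t\|$ and $1/\beta_{t+1}\le\beta_t/6$. Hence $V_T\le\|g_1\|_*^2/\beta_1\le2/3$. Theorem 4 gives

$$\operatorname{Gap}(z_T)\le\lambda R+\sqrt{8R/(\lambda T)}=(1+\sqrt8)R^{2/3}T^{-1/3}.\qquad∎$$

Otherwise, we let $\lambda_t$ decrease very slowly. Write $\ell_t:=1+\ln t$.

**Corollary 7** (Unknown horizon). *Let $\omega\in\{0,1\}$ and $\eta_t=(\sum_{s\le t}1/\ell_s)^{-1}$. Then*

$$\varepsilon_T\le\frac{R+8\sqrt\nu}{\ell_T}+2\sqrt{\frac{\ell_T^3}T}\qquad\forall T\ge1.$$

*For the entropy this is $O(\log n/\log T)$.*

*Proof.* Take $\beta_0=0$ and $\lambda=1/\ell_T$. Then $\lambda_t=1/\ell_t$ and $\beta_t\ge t/\ell_t$. Since $\|g_t-\omega g_{t-1}\|_*^2\le2$, we get $V_T\le2\ell_T^2$.

For $t\le T$ and $a=\ln(T/t)$ we have $\ell_T=\ell_t+a\le(1+a)\ell_t$. Thus $0\le\lambda_t-\lambda\le a(1+a)/\ell_T^2$. Comparing the sum with an integral,

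$$\sum_{t=1}^T(\lambda_t-\lambda)^2\le\frac T{\ell_T^4}\int_0^\infty a^2(1+a)^2e^{-a}\,da=\frac{38T}{\ell_T^4}.$$

The expression under the square root in Theorem 4 is then at most $4\ell_T^3/T+57\nu/\ell_T^2$. ∎

## 7. Comparing DA and unstabilized OMD

We now show that the exponent in Theorem 2 has the right order and that stabilization is responsible for it. Both facts follow from one lower bound for the weighted template

$$z_t=\arg\min_{z\in\mathcal Z}\Big\{\eta_t\Big\langle\sum_{s<t}\alpha_sg_s+\omega\alpha_tg_{t-1},\,z\Big\rangle+\Phi(z)\Big\},\qquad\alpha_t,\eta_t>0. \tag{10}$$

Taking $\alpha_t\equiv1$ gives (DA). Taking $\eta_t\equiv1$ gives the *unstabilized* algorithm with step sizes $\alpha_t$. For the entropy, Tsallis and log-barrier regularizers, the latter is exactly OMD when $\omega=0$ and optimistic OMD when $\omega=1$.

For $t\ge2$, define

$$N_t:=\sum_{s<t}\alpha_s+\omega\alpha_t,\qquad\tau_t:=\eta_tN_t.$$

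In this section $\varphi$ may depend on $n$, and we assume that the limit

$$b:=\lim_{s\downarrow0}\big(-s\varphi'(s)\big)$$

exists and is finite. It is then non-negative. The log barrier has $b=1$, and the other three standard regularizers have $b=0$.

**Theorem 8** (Lower bound). *Suppose that $N_t\to\infty$, that $\alpha_t/N_t\to0$, and that $\tau_t$ is non-decreasing. Assume one of the following:*

- *$b=0$, and $\kappa\in(0,1)$ is arbitrary;*
- *$b>0$, $n>42^2$ and $\kappa=42/\sqrt n$.*

*If the iterates (10) satisfy $\varepsilon_t\to0$, then $\tau_t=O(N_t^\kappa)$ and $\varepsilon_t=\Omega(N_t^{-\kappa})$ as $t\to\infty$.*

**Corollary 9** (The exponent is optimal). *Consider (DA) with $\eta_t$ bounded and $t\eta_t$ non-decreasing. For every $n\ge2$,*

$$\limsup_{t\to\infty}t^{42/\sqrt n}\,\varepsilon_t>0.$$

*If $b=0$, the same holds with any positive exponent in place of $42/\sqrt n$.*

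**Corollary 10** (Stabilization is needed). *Suppose that $b=0$ or $n>42^2$. For the unstabilized algorithm with any bounded step sizes, $\varepsilon_t$ does not tend to $0$.*

### 7.1 Games with one special action

We use games in which actions $2,\dots,n$ of each player are identical. By strict convexity, identical actions receive equal mass. Let $q_t$ and $p_t$ be the masses that the row and column players put on action $1$, so that $q_1=p_1=1/n$. For $t\ge2$, let

$$\bar p_t:=\frac1{N_t}\Big(\sum_{s<t}\alpha_sp_s+\omega\alpha_tp_{t-1}\Big),$$

and define $\bar q_t$ in the same way. The function

$$\psi(p):=\varphi'(p)-\varphi'\Big(\frac{1-p}{n-1}\Big)$$

is continuous and strictly increasing on $(0,1)$, and $\psi(1/n)=0$. Let $\sigma:\mathbb R\to[0,1]$ be its inverse, extended by $0$ below the range of $\psi$ and by $1$ above it. The definition of $b$ gives

$$\lim_{a\to\infty}a\,\sigma(-a)=b,\qquad\lim_{d\downarrow0}d\,\psi(1-d)=b(n-1). \tag{11}$$

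The factor $n-1$ between these two limits will produce the exponent $1/\sqrt n$.

First consider the payoff $x^\top Ay=\delta p$. Then $p_t=\sigma(\tau_t\delta)$, and the gap is $\delta(1-p_t)$. The choice $\delta=\min\{1,\psi(3/4)/\tau_t\}$ shows that

$$\varepsilon_t\ge\tfrac14\min\{1,\psi(3/4)/\tau_t\}. \tag{12}$$

So $\tau_t$ must grow. The next lemma shows that if it grows too quickly, the column player overshoots. For each $T$, let $T'$ be the least index with $\sum_{s\le T'}\alpha_s\ge N_T/3$.

**Lemma 11.** *Suppose that $N_t\to\infty$ and that $\tau_t$ is non-decreasing and unbounded. Fix $\pi,\mu,\xi>0$ such that*

$$\tfrac12\le\pi-11\mu,\qquad\pi+\mu<1,\qquad\xi>2b/\mu,\qquad\psi(\pi)+\xi\le\psi(\pi+\mu). \tag{13}$$

*Then, for all sufficiently large $T$,*

$$\frac{\tau_{T'}}{\tau_T}\,\psi(\pi)+\xi\le\psi(\pi-11\mu)\quad\Longrightarrow\quad\varepsilon_T\ge\mu/4.$$

*Proof.* Define

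$$\Xi_T:=\frac1{N_T}\sum_{s=2}^{T-1}(\alpha_s+\omega\alpha_{s+1})\,\tau_s\sigma(-\tau_s\mu).$$

The weights in the sum total at most $2N_T$, and $\tau_s\sigma(-\tau_s\mu)\to b/\mu$ by (11). Hence $\limsup_T\Xi_T\le2b/\mu$. Take $T$ so large that $\Xi_T\le\xi$, $\tau_T>4\psi(\pi)$ and $T'\ge2$, and assume the left side of the implication.

Let $c:=\pi-\mu$. For $\delta\in[0,3/4]$, consider the payoff

$$U(q,p):=\delta p+q(c-p).$$

Its matrix has entries $0$, $\delta$, $c$ and $\delta+c-1$. These lie in an interval of length at most $1$, so adding a constant puts them in $[0,1]$ without changing the iterates or the gap. For $t\ge2$, the update (10) becomes

$$q_t=\sigma\big(\tau_t(\bar p_t-c)\big),\qquad p_t=\sigma\big(\tau_t(\delta-\bar q_t)\big).$$

Every iterate is a continuous function of $\delta$. Consider the constraints

$$\text{(i)}\ \ \tau_T(\delta-\bar q_T)\le\psi(\pi),\qquad\text{(ii)}\ \ \bar p_t\le c-\mu\ \text{ for }2\le t\le T.$$

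They hold at $\delta=0$, where $p_t\le1/n$ for all $t$. Let $\delta$ be the largest value in $[0,3/4]$ at which they hold. We show that (i) is tight at this value.

By (ii), $q_t\le\sigma(-\tau_t\mu)\le1/n$ for $2\le t\le T$. Thus $\bar q_T\le1/2$, and (i) gives $\delta<3/4$. For $2\le t\le T$ we have

$$N_T\bar q_T\le N_t\bar q_t+\sum_{s=t}^{T-1}(\alpha_s+\omega\alpha_{s+1})q_s.$$

Since $N_t\le N_T$, and $\tau_t\le\tau_s$ for $s\ge t$, this implies $\tau_t(\bar q_T-\bar q_t)\le\Xi_T\le\xi$. Together with (i), it gives

$$\tau_t(\delta-\bar q_t)\le\frac{\tau_t}{\tau_T}\,\psi(\pi)+\xi.$$

Therefore $p_t\le\pi+\mu$ for all $t\le T$, and $p_t\le\pi-11\mu$ for all $t\le T'$. Each average $\bar p_t$ with $t\le T$ puts at least a third of its weight on rounds up to $T'$. Hence

$$\bar p_t\le\tfrac13(\pi-11\mu)+\tfrac23(\pi+\mu)=\pi-3\mu<c-\mu.$$

So all the constraints in (ii) are strict, and $\delta<3/4$. By the maximality of $\delta$, constraint (i) is tight, which means that $p_T=\pi$. Consequently,

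$$\operatorname{Gap}(z_T)\ge U(q_T,c)-U(1,\pi)=(1-\delta)\mu\ge\mu/4.\qquad∎$$

### 7.2 Proofs of the lower bounds

*Proof of Theorem 8.* Since $\varepsilon_t\to0$, (12) gives $\tau_t\to\infty$. For any triple satisfying (13), the conclusion of the implication in Lemma 11 fails for large $T$. Therefore, for all large $T$,

$$\frac{\tau_{T'}}{\tau_T}>\frac{\psi(\pi-11\mu)-\xi}{\psi(\pi)}. \tag{14}$$

We choose the triple so that the right side is at least $1-\kappa/2$.

If $b=0$, take $\pi=3/4$, then $\mu$ small enough, and then $\xi$ small enough.

If $b>0$, let $k:=\sqrt{3/(n-1)}$. For small $d>0$, take

$$\pi=1-d,\qquad\mu=kd,\qquad\xi=3b/\mu.$$

Multiply $\psi(\pi)$, $\psi(\pi+\mu)$, $\psi(\pi-11\mu)$ and $\xi$ by $d/(b(n-1))$. By (11), as $d\downarrow0$ the four products tend to

$$1,\qquad\frac1{1-k},\qquad\frac1{1+11k},\qquad k.$$

Since $1+k<1/(1-k)$, condition (13) holds for small $d$. The right side of (14) tends to

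$$\frac1{1+11k}-k>1-12k>1-\frac{21}{\sqrt n}=1-\frac\kappa2,$$

where we used $n>42^2$. A sufficiently small $d$ thus gives the required triple.

In both cases $\kappa<1$, so $1-\kappa/2\ge2^{-\kappa}$. Hence $\tau_T\le2^\kappa\tau_{T'}$ for all large $T$. Moreover, $T'\to\infty$ and $N_{T'}\le N_T/3+\alpha_{T'}$. As $\alpha_{T'}/N_{T'}\to0$, for large $T$ we have $N_{T'}\le N_T/2$, and in particular $T'<T$. It follows that

$$\frac{\tau_T}{N_T^\kappa}\le\frac{\tau_{T'}}{N_{T'}^\kappa}.$$

By induction, $\tau_T/N_T^\kappa$ is bounded. The bound on $\varepsilon_t$ follows from (12). ∎

*Proof of Corollary 9.* We may assume that $\varepsilon_t\to0$, since otherwise there is nothing to prove. Here $N_t=t-1+\omega$, and $\tau_t=(N_t/t)\cdot t\eta_t$ is non-decreasing. If $b=0$ or $n>42^2$, apply Theorem 8. Otherwise $42/\sqrt n\ge1$, and the result follows from (12) because $\tau_t=O(t)$. ∎

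*Proof of Corollary 10.* Here $\tau_t=N_t$. Suppose that $\varepsilon_t\to0$. Then $N_t\to\infty$ by (12), and so $\alpha_t/N_t\to0$. Theorem 8 gives $N_t=O(N_t^\kappa)$ for some $\kappa<1$, which is impossible. ∎

### 7.3 Remarks

Cai et al. (2024) state their conjecture without specifying where the dynamic step size enters the update, and the answer depends on this. For large $n$, take the log barrier and the step sizes of Theorem 2. The worst-case gap decays polynomially if they are used as in (DA), and does not vanish if they are used as in OMD.

For OMWU, Corollaries 6 and 9 separate the fixed-time and anytime settings. A polynomial bound is attainable at any prescribed horizon, but no single schedule in the class of Corollary 9 attains one at all horizons.

Our lower bounds for (DA) do not cover learning rates that depend on the observed losses, schedules for which $t\eta_t$ is not monotone, or barriers that grow faster than a logarithm. We also do not claim that the rates in Corollaries 6 and 7 are optimal.

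## Appendix A. Standard facts

**Fact 12.** *The entropy, Euclidean and Tsallis regularizers of Section 3 are $1$-strongly convex and satisfy (9). For the entropy one may take $R=2\ln n$ and $\nu=2(1+\ln n)^2$.*

*Proof.* In each case $\sum_i1/\varphi''(z_i)\le1$ on each block, which gives strong convexity by Cauchy–Schwarz. All three regularizers are bounded.

The function $e^{-\Phi/\nu}$ is concave on $\mathcal Z$ if $\langle\nabla\Phi,v\rangle^2\le\nu\,v^\top\nabla^2\Phi\,v$ on the relative interior, for all $v$ whose blocks sum to zero. By Cauchy–Schwarz, it suffices that

$$\sum_i\frac{(\varphi'(z_i)-c)^2}{\varphi''(z_i)}\le\nu$$

for some constant $c$. With $c=0$, this sum is at most $2n$ in the Euclidean case and $2n/(1-q)^2$ in the Tsallis case. We may enlarge $\nu$ to ensure $\nu\ge R$.

For the entropy take $c=1$, so that the sum is $\sum_iz_i\ln^2z_i$. For $s\in(0,1]$,

$$\ln\frac1s\le\ln n+\Big(\ln\frac1{ns}\Big)_+,\qquad s\Big(\ln\frac1{ns}\Big)_+^2\le\frac4{e^2n}.$$

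By Minkowski's inequality, each block contributes at most $(\ln n+2/e)^2$. ∎

**Fact 13.** *Assume (9), and let $\lambda>0$, $u\in\mathcal Z$ and $g\in\mathbb R^{2n}$. Suppose that $J(z):=\langle g,z-u\rangle+\lambda(\Phi(z)-\Phi(u))$ is non-negative on $\mathcal Z$. Then*

$$J(z)\ge\frac{\lambda\,(\Phi(z)-\Phi(u))^2}{3\nu}\qquad\forall z\in\mathcal Z.$$

*Proof.* Let $d:=(\Phi(z)-\Phi(u))/\nu\in[-1,1]$. For $s\in(0,1]$, the concavity of $e^{-\Phi/\nu}$ gives

$$0\le J\big(u+s(z-u)\big)\le s\langle g,z-u\rangle-\lambda\nu\ln(1-s+se^{-d}).$$

Dividing by $s$ and letting $s\downarrow0$ yields $\langle g,z-u\rangle\ge\lambda\nu(e^{-d}-1)$. Hence $J(z)\ge\lambda\nu(e^{-d}-1+d)\ge\lambda\nu d^2/3$. ∎
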